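# A SMOOTHING NEWTON METHOD WITH RANK EQUATIONS FOR DEGENERATE MONOTONE SEMIDEFINITE COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We present a smoothing Newton method for solvable semidefinite complementarity problems with a monotone, continuously differentiable mapping. Its iterates are bounded and accumulate only at solutions. They converge quadratically if, near one accumulation point, the Jacobian is Lipschitz continuous and the mapping is affine along a certain subspace. The last requirement holds under a local error bound, and it holds for every affine mapping. Hence the method converges quadratically on every solvable monotone semidefinite linear complementarity problem and on every semidefinite program with a Karush–Kuhn–Tucker point. Strict complementarity, nondegeneracy, strict feasibility and uniqueness are not assumed. Only first derivatives are used, and an iteration of the quadratic phase costs $O(N^3)$ operations, where $N$ is the number of unknowns, however degenerate the problem is. The results are asymptotic and refer to exact arithmetic.

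**Key words.** Newton's method, smoothing, semidefinite complementarity problem, semidefinite programming, degeneracy, error bound.

**AMS subject classifications.** 65K05, 90C22, 90C33.

## 1. Introduction.

**1.1. Motivation.** Let $\mathcal S$ be a space of symmetric $n\times n$ matrices with a fixed block-diagonal pattern, and let $N:=\dim\mathcal S$. The semidefinite complementarity problem (SDCP) associated with $F:\mathcal S\to\mathcal S$ is

$$X\succeq0,\qquad F(X)\succeq0,\qquad X\bullet F(X)=0.\tag{1.1}$$

Its solutions are the zeros of $\Psi(X):=X-[X-F(X)]_+$, where $[\,\cdot\,]_+$ is the projection onto the positive semidefinite cone. *Throughout the paper, $F$ is continuously differentiable and monotone, and the solution set $\mathcal X$ is nonempty.* Semidefinite programming (SDP) leads to problems with affine $F$.

Sun, Sun and Qi [23], building on [19], smoothed $\Psi$ by means of

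$$\Phi(\varepsilon,Y):=(\varepsilon^2I+Y^2)^{1/2}$$

and applied Newton's method in the variable $Z=(\varepsilon,X)$. Their main result [23, Theorem 6.3] assumes that the iterates have an accumulation point $Z^*=(0,X^*)$, that the Jacobian $JF$ is Lipschitz continuous near $X^*$, and that $JF(X^*)$ is positive definite on the affine hull of the critical cone. It concludes that $Z^k\to Z^*$ and

$$\|Z^{k+1}-Z^*\|=O(\|Z^k-Z^*\|^2),\qquad \varepsilon^{k+1}=O((\varepsilon^k)^2).\tag{1.2}$$

For the SDP they obtained (1.2) under strict complementarity and nondegeneracy [23, Theorem 5.4].

These assumptions have since been relaxed. Kanzow and Nagel [12] and Chan and Sun [5] dispensed with strict complementarity for the SDP under nondegeneracy conditions; see also Liang, Sun and Toh [17]. Feng, Ding and Li [9] gave a local method under weakened second-order conditions and constraint qualifications. Bao, Ding, Feng and Li [1] gave a globalized method that is quadratically convergent under second-order sufficiency and the strict Robinson constraint qualification. Nonisolated solutions are usually handled through a *local error bound*

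$$\operatorname{dist}(X,\mathcal X)\le c\,\|\Psi(X)\|\qquad\text{for all $X$ near $X^*$}.\tag{1.3}$$

Hu, Tian, Pan and Wen [11] combine a bound of this kind with strict complementarity. Lee and Wright [15] allow Hölderian bounds, but each of their steps solves a linearized inclusion, which here is another SDCP.

For strictly feasible SDPs, Basu and Mohammad-Nezhad [3] showed that the central path is analytic in a suitable root of the barrier parameter. Mohammad-Nezhad, Sampourmahani and Terlaky [18] used such a reparametrization to obtain a superlinearly convergent interior-point method without strict complementarity. Their theorem assumes a uniform predictor regularity condition. It also needs derivatives of order at least the ramification index, which can be exponential in $n$ (cf. [2]).

In this paper we give a method whose iterates are always bounded and accumulate only at solutions. Let $(0,X^*)$ be an accumulation point, and let $JF$ be Lipschitz continuous near $X^*$. We prove that the whole sequence converges and satisfies (1.2) in each of the following cases.

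- **(A)** $F$ is affine.
- **(B)** The error bound (1.3) holds.
- **(C)** $F(X)=F_0(X)+\mathcal B^Tf(\mathcal BX)$, where $F_0$ is affine and monotone, $\mathcal B$ is linear, $f$ is continuously differentiable and monotone, and $Jf(\mathcal BX^*)$ is positive definite.
- **(D)** $JF(X^*)$ is positive definite on $\{H\in\mathcal S:HF(X^*)=0\}$.

Case (A) removes all regularity assumptions from [23, Theorem 5.4]. Case (D) already covers the hypothesis of [23, Theorem 6.3]. Case (B) allows nonisolated solutions without strict complementarity, and in cases (A) and (C) even (1.3) may fail. All four cases follow from one condition, which we call flatness. The method does not need to know which case applies. Its quadratic phase uses two evaluations of $F$ and $JF$ and $O(N^3)$ operations per iteration, the order of cost of one dense Newton step.

The eigenvalues along the smoothing path of the linearized problem decay like fixed powers of the smoothing parameter. These powers single out a flag of subspaces of $\mathbb R^n$. We treat the flag as an additional unknown and impose rank equations that describe its position relative to the graph of $JF$. The enlarged system has fewer than $2N$ unknowns, and monotonicity forces its linearization to be injective.

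Several ingredients have precedents. Adding rank equations to a singular system is the idea of deflation [16], where each of possibly many rounds doubles the number of unknowns. Eigenvalue decay rates were related to degeneracy by Sturm [22] and by Sremac, Woerdeman and Wolkowicz [21]. Semialgebraic arguments for central paths appear in [10, 2, 3], and the kernel of a solution is used as an unknown in [14]. The uniqueness of Kempf's destabilizing flag [13] suggested Theorem 3.2, although no result of [13] is used.

The method is not Algorithm 4.1 of [23]; it solves two linear systems per iteration of the quadratic phase instead of one. We do not bound the number of iterations before that phase begins. The results of [1, 9] also cover nonconvex problems, which ours do not.

**1.2. Notation and organization of the paper.** All $n\times n$ matrices, symmetric or not, have the block pattern of $\mathcal S$. We write $X\bullet S:=\operatorname{tr}(XS)$ and use Euclidean (Frobenius) norms. The superscript $T$ also denotes the adjoint of an operator. For families of positive definite matrices or positive numbers, $X\asymp X'$ means $c^{-1}X'\preceq X\preceq cX'$. The letter $c$ denotes positive constants whose value may change from line to line. For $D=\operatorname{diag}(d_1,\dots,d_n)$ we put $t^D:=\operatorname{diag}(t^{d_1},\dots,t^{d_n})$. A monotone linear operator $M$ has a positive semidefinite symmetric part, so

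$$H\bullet MH=0\quad\Longrightarrow\quad M^TH=-MH.\tag{1.4}$$

In §2 we describe the smoothing path and define flatness. The rank equations are studied in §3. The algorithm and its convergence theorem are given in §4. We apply them to the SDP in §5 and to the SDCP in §6, and conclude in §7.

## 2. Asymptotic shape of the smoothing path.

For $\mu>0$, we call $X\succ0$ a *$\mu$-center* if

$$\|F(X)+\mu I-\mu X^{-1}\|\le\mu/2.\tag{2.1}$$

A solution $X^*$ is *maximally complementary* if for each $\bar X\in\mathcal X$ there is a $c$ with $\bar X\preceq cX^*$ and $F(\bar X)\preceq cF(X^*)$. We begin with some standard consequences of monotonicity.

**LEMMA 2.1.**

(a) *The set $\mathcal X$ is convex, and $F$ is affine on $\mathcal X$.*

(b) *If $X,S\succeq0$, then $\|X-[X-S]_+\|^2\le X\bullet S$.*

(c) *If $X$ is a $\mu$-center, $S:=\mu X^{-1}$ and $\bar X\in\mathcal X$, then*

$$X\bullet F(\bar X)+\bar X\bullet S+\tfrac\mu2\operatorname{tr}X\le\big(n+\tfrac32\operatorname{tr}\bar X\big)\mu.\tag{2.2}$$

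*Hence the centers form a bounded set, $\bar X\preceq cX$ and $F(\bar X)\preceq cS$. Every limit of $\mu$-centers with $\mu\to0$ is a maximally complementary solution.*

*Proof.* (a) Let $X_0,X_1\in\mathcal X$ and $S_i:=F(X_i)$. Monotonicity gives $X_0\bullet S_1=X_1\bullet S_0=0$. For $t\in[0,1]$ put $(X_t,S_t):=(1-t)(X_0,S_0)+t(X_1,S_1)$. Then $X_t\bullet S_t=0$, and for every $X$,

$$(X-X_t)\bullet(F(X)-S_t)=(1-t)(X-X_0)\bullet(F(X)-S_0)+t(X-X_1)\bullet(F(X)-S_1)\ge0.$$

Taking $X=X_t+sH$ with arbitrary $H$ and letting $s\downarrow0$ (Minty's argument), we get $F(X_t)=S_t$.

(b) Since $X-[X-S]_+=S-[S-X]_+$, the squared norm equals $X\bullet S-X\bullet[S-X]_+-[X-S]_+\bullet S$.

(c) The matrix $E:=S-F(X)$ satisfies $\frac\mu2I\preceq E\preceq\frac{3\mu}2I$. Expanding $(X-\bar X)\bullet(S-E-F(\bar X))\ge0$ gives (2.2). This bounds $\operatorname{tr}X$, $\operatorname{tr}(X^{-1}\bar X)$ and $\operatorname{tr}(S^{-1}F(\bar X))$. The last assertion follows by taking limits, because $X\bullet S=n\mu$ and $E=O(\mu)$. $\square$

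For the rest of §2 and in §3, fix $X^*\in\mathcal X$ and put

$$S^*:=F(X^*),\qquad z^*:=(X^*,S^*),\qquad M:=JF(X^*),\qquad F_*(X):=S^*+M(X-X^*).$$

The mapping $F_*$ is monotone and $X^*$ solves its SDCP, so Lemma 2.1 applies to $F_*$. Its *smoothing path* $z_\mu=(X_\mu,S_\mu)$ is defined by

$$S_\mu=F_*(X_\mu)+\mu I=\mu X_\mu^{-1},\qquad X_\mu\succ0.\tag{2.3}$$

**PROPOSITION 2.2.** *System (2.3) has a unique solution for each $\mu>0$. There are an orthogonal matrix $P$ and a matrix $D=\operatorname{diag}(d_1,\dots,d_n)$, with $d_i\in[0,1]$ nondecreasing within each block, such that as $\mu\downarrow0$*

$$X_\mu\asymp P\mu^DP^T,\qquad S_\mu\asymp P\mu^{I-D}P^T.\tag{2.4}$$

*Proof.* With $s=1/\mu$, the system reads $sF_*(X)+I-X^{-1}=0$. For $s\ge0$ the left side has a positive definite Jacobian on $\{X\succ0\}$, so there is at most one solution. The set of $s\ge0$ for which a solution exists contains $0$, and it is open by the implicit function theorem. It is closed because $X$ is bounded by Lemma 2.1(c), and $X^{-1}=sF_*(X)+I$ is then bounded for bounded $s$. Thus $X_\mu$ exists, and it is bounded, smooth and semialgebraic in $\mu$.

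Let a dot denote $\mu\,d/d\mu$. Differentiating (2.3), we get

$$M\dot X_\mu+\mu I=\mu X_\mu^{-1}-\mu X_\mu^{-1}\dot X_\mu X_\mu^{-1}.$$

Take the inner product with $\dot X_\mu$ and use monotonicity. For $E:=X_\mu^{-1/2}\dot X_\mu X_\mu^{-1/2}$ this gives $\|E\|^2\le E\bullet(I-X_\mu)$. Hence $E$ is bounded.

We use the following fact [4, Chapters 2 and 3]: a semialgebraic function of $\mu>0$ either vanishes for all small $\mu$ or equals $a\mu^d(1+o(1))$ as $\mu\downarrow0$, with $a\ne0$ and $d$ rational.

Consider one block, and factor it by symmetric elimination, always pivoting on a largest diagonal entry. By the fact just stated, one pivot order serves for all small $\mu$. Thus

$$X_\mu=\Pi L\Lambda L^T\Pi^T,$$

where $\Pi$ is a fixed permutation matrix, $L$ is unit lower triangular with $|L_{ij}|\le1$, and $\Lambda=\operatorname{diag}(\lambda_i)$ has nonincreasing entries. The factors are semialgebraic. Hence $L$ has a limit $L_0$, and $\lambda_i\asymp\mu^{d_i}$ with $d_i$ nondecreasing.

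The matrix $C:=L^{-1}\dot L$ is strictly lower triangular. Moreover, $\Lambda^{-1/2}(C\Lambda+\dot\Lambda+\Lambda C^T)\Lambda^{-1/2}$ is orthogonally similar to the corresponding block of $E$, and so is bounded. Its entries below the diagonal give

$$C_{ij}=O(\mu^{(d_i-d_j)/2}),\qquad i>j.$$

Let $B:=L_0^{-1}L$, so that $B\to I$ and $\dot B=BC$. We claim that $B_{ij}=O(\mu^{(d_i-d_j)/2})$ for $i\ge j$. This is clear if $d_i=d_j$. Otherwise, by induction on $i-j$,

$$\dot B_{ij}=\sum_{j<l\le i}B_{il}C_{lj}=O(\mu^{(d_i-d_j)/2}),$$

and the claim follows by integrating $\dot B_{ij}/\mu$ from $0$.

Write $\Pi L_0=PT$ with $P$ orthogonal and $T$ upper triangular. Then $\mu^{-D/2}P^TX_\mu P\mu^{-D/2}=VV^T$, where

$$V=(\mu^{-D/2}T\mu^{D/2})(\mu^{-D/2}B\mu^{D/2})(\mu^{-D/2}\Lambda^{1/2}).$$

Each factor is bounded and has determinant bounded away from zero. This proves the first relation in (2.4), and the second follows by inversion. Finally, $d_i\in[0,1]$ because $X_\mu$ and $S_\mu$ are bounded. $\square$

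The exponents $d_i$ are determined by the eigenvalues of the blocks of $X_\mu$. A *frame* is a nonsingular matrix $Q$. It is *adapted* if $X_\mu\asymp Q\mu^DQ^T$. Equivalently, $Q=PB$ with $B_{ij}=0$ whenever $d_i>d_j$.

The *coordinates* $u(z;Q)\in\mathbb R^{2N}$ of a pair $z=(H,T)\in\mathcal S\times\mathcal S$ are the entries $(i,j)$, with $i\le j$ in one block, of $Q^{-1}HQ^{-T}$ and $Q^TTQ$. Each coordinate $u_p$ receives a *weight* $\omega_p\in[0,1]$:

$$(Q^{-1}HQ^{-T})_{ij}\ \text{ has weight }\ \frac{d_i+d_j}2,\qquad (Q^TTQ)_{ij}\ \text{ has weight }\ 1-\frac{d_i+d_j}2.\tag{2.5}$$

Let $\mathcal V_{\le a}$ be the space of pairs whose nonzero coordinates in an adapted frame all have weight at most $a$. Define $\mathcal V_{<a}$ likewise, and put $\mathcal V_0:=\mathcal V_{\le0}$. The triangular form of $B$ and $B^{-1}$ shows that these spaces do not depend on the adapted frame.

The bilinear form $\langle(H,T),(H',T')\rangle:=H\bullet T'+H'\bullet T$ has the same expression in all frames. It couples a coordinate of weight $a$ only with one of weight $1-a$. Hence

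$$\langle z,z'\rangle=0\qquad\text{for } z\in\mathcal V_{<1/2},\ z'\in\mathcal V_{\le1/2}.\tag{2.6}$$

By (2.4), for small $\mu$ and any $\theta>0$,

$$0\preceq X\preceq\theta X_\mu,\quad0\preceq S\preceq\theta S_\mu\quad\Longrightarrow\quad|u_p((X,S);P)|\le c\,\theta\mu^{\omega_p}.\tag{2.7}$$

Lemma 2.1(c), applied to $F_*$, and (2.7) give

$$X_\mu\bullet S^*+X^*\bullet S_\mu=O(\mu),\qquad z^*\in\mathcal V_0.\tag{2.8}$$

**DEFINITION 2.3.** *The slow subspace at $X^*$ is*

$$\mathcal K:=\{H\in\mathcal S:(H,MH)\in\mathcal V_{<1/2}\}.$$

*The mapping $F$ is flat at $X^*$ if $JF$ is Lipschitz continuous near $X^*$ and $F(X^*+H)=S^*+MH$ for all sufficiently small $H\in\mathcal K$.*

Put $h(X):=\operatorname{dist}(X,X^*+\mathcal K)$, and let $\tilde X$ be the orthogonal projection of $X$ onto $X^*+\mathcal K$. The space $\mathcal K$ is the kernel of the linear map sending $H$ to the coordinates of $(H,MH)$ of weight at least $1/2$. Therefore

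$$h(X^*+H)\le c\max_{\omega_p\ge1/2}|u_p((H,MH);P)|.\tag{2.9}$$

Applied to the pair $z_\mu-z^*-(0,\mu I)$, this gives $h(X_\mu)=O(\sqrt\mu)$.

Suppose that $F$ is flat at $X^*$ and that $X$ is near $X^*$. For $K\in\mathcal K$ we have $K\bullet MK=0$ by (2.6). Flatness and (1.4) then give

$$JF(\tilde X)K=MK,\qquad JF(\tilde X)^TK=-MK=M^TK\qquad(K\in\mathcal K).\tag{2.10}$$

Expand $F$ at $\tilde X$ and put $E_1:=(JF(\tilde X)-M)(X-\tilde X)$. By (2.10),

$$F(X)=F_*(X)+E_1+O(h(X)^2),\qquad E_1\perp\mathcal K,\qquad\|E_1\|\le c\|X-X^*\|\,h(X).\tag{2.11}$$

The next result transfers (2.4) to the nonlinear problem, which need not be semialgebraic.

**PROPOSITION 2.4.** *Let $F$ be flat at $X^*$, and let $X^k\to X^*$ be $\mu_k$-centers with $\mu_k\to0$. Then $h(X^k)=O(\sqrt{\mu_k})$ and $X^k\asymp X_{\mu_k}$.*

*Proof.* We drop the index $k$ and put $S:=\mu X^{-1}=F(X)+O(\mu)$. For small $t>0$, let $(X',S'):=(1-t)z^*+tz_\mu$. The constants below are independent of $k$ and $t$.

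We have $\|X'-X^*\|\le ct$, $h(X')\le ct\sqrt\mu$ and $S'=F_*(X')+t\mu I$. By (2.11),

$$F(X')=S'+E_1+O(\mu),\qquad E_1\perp\mathcal K,\qquad\|E_1\|\le ct^2\sqrt\mu.$$

Monotonicity of $F$ therefore gives

$$(X-X')\bullet(S-S')\ge-c\mu-ct^2\sqrt\mu\,h(X).$$

Now $X\bullet S=n\mu$, and $X'\bullet S'\le c\mu$ by (2.8). Hence

$$t(X\bullet S_\mu+X_\mu\bullet S)\le X\bullet S'+X'\bullet S\le c\mu+ct^2\sqrt\mu\,h(X).$$

The left side equals $t\mu[\operatorname{tr}(X_\mu^{-1}X)+\operatorname{tr}(S_\mu^{-1}S)]$. Thus

$$X\preceq\theta X_\mu,\qquad S\preceq\theta S_\mu,\qquad\text{where }\theta:=c/t+ct\,h(X)/\sqrt\mu.\tag{2.12}$$

For $H:=X-X^*$, (2.11) gives $(H,MH)=(X,S)-z^*+O(\mu+\|H\|h(X))$. From (2.7)–(2.9) and (2.12) we obtain

$$h(X)\le c\sqrt\mu/t+c\,(t+\|H\|)\,h(X).$$

Fix $t$ with $ct\le1/4$. Since $H\to0$, it follows that $h(X)=O(\sqrt\mu)$. Then $\theta$ is bounded, and (2.12) says that $\theta^{-1}X_\mu\preceq X\preceq\theta X_\mu$. $\square$

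## 3. Properties of the rank equations.

A subspace of a coordinate space is a *graph over* an index set $\kappa$ if it has the form $\{u:u_{\bar\kappa}=Ru_\kappa\}$, where $\bar\kappa$ is the complement of $\kappa$. We call $R$ its *matrix*. For subspaces of $\mathbb R^{2N}$, we say that $R$ is *triangular* if

$$R_{pq}=0\qquad\text{whenever }\omega_p>\omega_q.$$

Let $\mathcal G(X):=\{(H,JF(X)H):H\in\mathcal S\}$ and $\mathcal G:=\mathcal G(X^*)$. If $\mathcal G(X)$, written in the frame $Q$, is a graph over $\kappa$, we denote its matrix by $R(X,Q)$.

Fix an adapted orthogonal frame $P$. Unless another frame is named, pairs are written in this one. Let $\Sigma_t$ multiply the $p$-th coordinate by $t^{\omega_p}$, that is,

$$\Sigma_t(H,T)=\big(t^{D/2}Ht^{D/2},\ t^{(I-D)/2}\,T\,t^{(I-D)/2}\big).$$

The *leading part* of a nonzero pair retains the coordinates of the largest weight that occurs in it and sets the others to zero. Let $\mathcal G^0$ be the span of the leading parts of the elements of $\mathcal G$. An index set over which $\mathcal G^0$ is a graph is called a *pivot set*.

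**LEMMA 3.1.**

(a) *$\Sigma_t\mathcal G\to\mathcal G^0$ as $t\to\infty$. In particular, $\dim\mathcal G^0=N$, and $H\bullet T\ge0$ for all $(H,T)\in\mathcal G^0$.*

(b) *Let $\kappa$ be a pivot set. Then $\mathcal G$ is a graph over $\kappa$, and $R:=R(X^*,P)$ is triangular. The matrix $R^0$ of $\mathcal G^0$ is obtained by setting the entries of $R$ with $\omega_p\ne\omega_q$ to zero.*

(c) *If, in addition, $F$ is flat at $X^*$, then $R(X,Q)$ is triangular for all $X\in X^*+\mathcal K$ near $X^*$ and all adapted $Q$ near $P$.*

*Proof.* (a) Build a basis of $\mathcal G$ by successively extending bases of the nested spaces $\mathcal G\cap\mathcal V_{\le a}$. The leading parts of the basis vectors are linearly independent and span $\mathcal G^0$. If the leading part of $z$ has weight $a$, then $t^{-a}\Sigma_tz$ converges to it. This proves the convergence. The inequality holds on $\mathcal G$, and $\Sigma_t$ multiplies $H\bullet T$ by $t$, so the inequality passes to the limit.

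(b) The leading part of a nonzero $z\in\mathcal G$ has a nonzero coordinate in $\kappa$. Thus the projection of $\mathcal G$ to $\mathbb R^\kappa$ is injective, and hence bijective. For the same reason, the element that projects to the $q$-th unit vector has a leading part of weight $\omega_q$. This gives both assertions about $R$.

(c) The matrices exist by continuity. By (b), $\mathcal G\cap\mathcal V_{\le a}$ has dimension $|\{q\in\kappa:\omega_q\le a\}|$. In the frame $Q$, the projection to $\mathbb R^\kappa$ maps this space injectively into the span of the coordinates $q\in\kappa$ with $\omega_q\le a$, and therefore onto it. Hence $R':=R(X^*,Q)$ is triangular.

Let $q\in\kappa$ with $\omega_q<1/2$. The element of $\mathcal G$ described by column $q$ of $R'$ lies in $\mathcal V_{<1/2}$, so it equals $(K,MK)$ with $K\in\mathcal K$. By (2.10) it belongs to $\mathcal G(X)$. Thus $R(X,Q)$ and $R'$ have the same column $q$.

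Let $p\in\bar\kappa$ with $\omega_p>1/2$. The linear form $u_p-\sum_qR'_{pq}u_q$ involves only weights above $1/2$. So it equals $\langle(K,T),\cdot\,\rangle$ for some $(K,T)\in\mathcal V_{<1/2}$. It vanishes on $\mathcal G$, which means that $T=-M^TK$. Since $K\bullet T=0$ by (2.6), (1.4) gives $T=MK$, and so $K\in\mathcal K$. By (2.10) the form also vanishes on $\mathcal G(X)$. Thus $R(X,Q)$ and $R'$ have the same row $p$.

If $\omega_p>\omega_q$, then $\omega_q<1/2$ or $\omega_p>1/2$. Therefore $R(X,Q)_{pq}=R'_{pq}=0$. $\square$

We now define the enlarged system. Its data are an orthogonal matrix $\hat P$, a set $\kappa$ of $N$ coordinate indices, and numbers $v_q$ for $q\in\kappa_0:=\{q\in\kappa:\omega_q=0\}$. Its unknown is $W=(X,A)\in\mathcal S\times\mathcal T$, where

$$\mathcal T:=\{A:\ A_{ij}=0\text{ unless }d_i>d_j\}.$$

With $Q:=\hat P(I+A)$, define $\Theta=(\Theta_1,\Theta_2,\Theta_3)$ by

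$$\begin{aligned}
\Theta_1(W)&:=\big(u_p((X,F(X));Q)\big)_{\omega_p>0},\\
\Theta_2(W)&:=\big(u_q((X,F(X));Q)-v_q\big)_{q\in\kappa_0},\\
\Theta_3(W)&:=\big(R(X,Q)_{pq}\big)_{p\in\bar\kappa,\ q\in\kappa,\ \omega_p>\omega_q}.
\end{aligned}\tag{3.1}$$

The equations $\Theta_1=0$ express complementarity, and $\Theta_2=0$ selects one solution. We call $\Theta_3=0$ the *rank equations*.

Let $U(W)$ be the matrix of partial derivatives of $\Theta$, with zero in place of the derivative of $\Theta_3$ with respect to $X$. That derivative need not exist. The matrix $U$ involves only $F$ and $JF$, and it is continuous in $(W,\hat P)$. To compute it, put

$$B\cdot(H,T):=(BH+HB^T,\ -B^TT-TB).$$

A direction $\Delta A$ moves the frame to $Q(I+tB)$, where $B:=(I+A)^{-1}\Delta A\in\mathcal T$. Write all pairs in the frame $Q$. The coordinates of a fixed pair $z$ then have derivative $-B\cdot z$. Thus the derivative of $u((X,F(X));Q)$ along $(H,\Delta A)$ and the derivative of $R$ along $\Delta A$ are, respectively,

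$$(H,JF(X)H)-B\cdot(X,F(X))\qquad\text{and}\qquad-\begin{bmatrix}-R&I\end{bmatrix}(B\,\cdot)\begin{bmatrix}I\\R\end{bmatrix},\tag{3.2}$$

where the coordinates in $\kappa$ are listed first.

The following theorem takes over the role that nonsingularity of the B-subdifferential plays in [23]. It holds at every solution.

**THEOREM 3.2.** *If $\hat P=P$ and $\kappa$ is a pivot set, then $U(X^*,0)$ has full column rank.*

*Proof.* Let $(H,B)$ be in the kernel, and put $w:=(H,MH)\in\mathcal G$. The rows of $\Theta_1$ give

$$w-B\cdot z^*\in\mathcal V_0.\tag{3.3}$$

Suppose that $B\ne0$. Let $2b>0$ be the largest value of $d_i-d_j$ with $B_{ij}\ne0$. Let $\hat B\neq0$ retain exactly the entries of $B$ with $d_i-d_j=2b$. By (2.5), the operator $\hat B\,\cdot$ raises weights by exactly $b$, and $(B-\hat B)\,\cdot$ raises them by less than $b$.

Since $z^*\in\mathcal V_0$, (3.3) shows that $w\in\mathcal V_{\le b}$ and that the part of $w$ of weight $b$ is $\hat B\cdot z^*$. This part is either zero or the leading part of $w$. Therefore

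$$\hat B\cdot z^*\in\mathcal G^0.\tag{3.4}$$

Next consider an entry $(p,q)$ with $\omega_p-\omega_q=b$ of the second expression in (3.2). It vanishes because of the rows of $\Theta_3$. As $R$ is triangular, the two outer factors do not raise weights. So only $R^0$ and $\hat B$ contribute to this entry. Consequently

$$\begin{bmatrix}-R^0&I\end{bmatrix}(\hat B\,\cdot)\begin{bmatrix}I\\R^0\end{bmatrix}=0,$$

since the entries of this product with $\omega_p-\omega_q\ne b$ vanish automatically. In other words,

$$\hat B\cdot\mathcal G^0\subseteq\mathcal G^0.\tag{3.5}$$

By (2.3) and (2.4), along a sequence $\mu\to0$ the pairs $\Sigma_{1/\mu}z_\mu$ converge to some $\bar z=(\bar X,\bar X^{-1})$ with $\bar X\succ0$. The pairs $\Sigma_{1/\mu}(0,\mu I)=(0,\mu^D)$ converge to a pair $y$ whose nonzero coordinates have weight $1$. No weight exceeds $1$, so $\hat B\cdot y=0$. Since $z_\mu-z^*-(0,\mu I)\in\mathcal G$ and $\Sigma_tz^*=z^*$, Lemma 3.1(a) gives $\bar z-z^*-y\in\mathcal G^0$. Together with (3.4) and (3.5), this yields

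$$\hat B\cdot\bar z=(E,\,-\bar X^{-1}E\bar X^{-1})\in\mathcal G^0,\qquad E:=\hat B\bar X+\bar X\hat B^T.$$

Lemma 3.1(a) now gives $-\|\bar X^{-1/2}E\bar X^{-1/2}\|^2\ge0$, so $E=0$. Thus $\bar X^{-1/2}\hat B\bar X^{1/2}$ is skew-symmetric. It is also nilpotent, and hence zero. This contradicts $\hat B\ne0$.

So $B=0$, and $w\in\mathcal V_0$ by (3.3). The rows of $\Theta_2$ now show that all coordinates of $w$ in $\kappa$ vanish. Hence $w=0$. $\square$

**Example.** For $2\times2$ matrices let $F(X)=\operatorname{diag}(X_{11}-1,X_{22})$. The only solution is $X^*=\operatorname{diag}(1,0)$, and (1.3) fails along $X=(1,s)^T(1,s)$. Here $P=I$, $D=\operatorname{diag}(0,\frac12)$, and $A$ has a single free entry $a=A_{21}$. The linearization of $\Theta_1$ has a kernel, on which $H_{12}=\Delta a$. The element $\left(\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right],0\right)$ of $\mathcal G$ becomes $\left(\left[\begin{smallmatrix}0&1\\1&-2a\end{smallmatrix}\right],0\right)$ in the frame $I+A$. With the pivot coordinates $H_{12},T_{11},T_{22}$, one rank equation therefore reads $-2a=0$. It removes the kernel.

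For nonlinear $F$, omitting the derivative of $\Theta_3$ with respect to $X$ causes an error of order $h(X)$. The next lemma will show that $\Theta_1$ alone controls this quantity. Put $\alpha:=\{i:d_i=0\}$ and $\gamma:=\{i:d_i=1\}$.

**LEMMA 3.3.** *Suppose that $X^*_{\alpha\alpha}\succ0$ and $S^*_{\gamma\gamma}\succ0$ in the frame $P$. Let $H\in\mathcal K^\perp$, and let $B$ vanish outside $\gamma\times\alpha$. If $(H,MH)-B\cdot z^*\in\mathcal V_{<1/2}$, then $H=0$ and $B=0$.*

*Proof.* We have $B\cdot z^*\in\mathcal V_{\le1/2}$ and $X^*S^*=0$. By (2.6),

$$0\le H\bullet MH=\tfrac12\langle B\cdot z^*,B\cdot z^*\rangle=-2\|(S^*)^{1/2}B(X^*)^{1/2}\|^2.$$

Hence $B=0$. Then $H\in\mathcal K\cap\mathcal K^\perp$. $\square$

## 4. The smoothing Newton method.

For $\varepsilon>0$ and $Y\in\mathcal S$, put

$$\mu:=\frac{\varepsilon^2}4,\qquad X(\varepsilon,Y):=\frac{\Phi(\varepsilon,Y)+Y}2,\qquad S(\varepsilon,Y):=\frac{\Phi(\varepsilon,Y)-Y}2.$$

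These two matrices are positive definite and have product $\mu I$. They are continuously differentiable for $\varepsilon>0$ [23, Lemma 2.3]. Define

$$G(\varepsilon,Y):=F(X(\varepsilon,Y))+\mu I-S(\varepsilon,Y),\qquad\mathcal N:=\{(\varepsilon,Y):\varepsilon>0,\ \|G(\varepsilon,Y)\|\le\mu/2\}.$$

If $(\varepsilon,Y)\in\mathcal N$, then $X(\varepsilon,Y)$ is a $\mu$-center.

An index set is *dominant* for an $r$-dimensional subspace of $\mathbb R^s$ if the subspace is a graph over it and all entries of its matrix have modulus at most $2^r$. Gaussian elimination with partial pivoting, applied to a basis, finds such a set in $O(sr^2)$ operations. Indeed, it produces the matrix $L_2L_1^{-1}$, where $L_1$ is unit lower triangular and the entries of $L_1$ and $L_2$ have modulus at most one. A set that is dominant for each member of a convergent sequence of subspaces is dominant for the limit.

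Step 1 below is a non-interior continuation step in the manner of [6]. Step 2 identifies the structure with a slowly vanishing threshold, an idea familiar from [8]. Step 3 combines a Levenberg–Marquardt step, with the parameter choice of [24], and a Newton step.

**ALGORITHM 4.1.**

**Step 0.** Set $\mu:=\max\{1,2\|F(I)\|\}$, $\varepsilon:=2\sqrt\mu$ and $Y:=(1-\mu)I$.

**Step 1.** Solve $J_YG(\varepsilon,Y)\Delta Y=-G(\varepsilon,Y)$. Find the least integer $l\ge0$ with

$$\|G(\varepsilon,Y+2^{-l}\Delta Y)\|\le(1-2^{-l-1})\|G(\varepsilon,Y)\|,$$

and replace $Y$ by $Y+2^{-l}\Delta Y$. Then replace $\varepsilon$ by $(1-2^{-j})\varepsilon$, where $j\ge1$ is the least integer for which the new pair lies in $\mathcal N$. Set $\mu:=\varepsilon^2/4$ and $X:=X(\varepsilon,Y)$. **Output** $(\varepsilon,X)$.

**Step 2.** Let $\ell:=\log(1/\mu)$. If $\ell<4$, go to Step 1. Otherwise put $\tau:=\ell^{-1/2}$ and set up (3.1) as follows.

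- (a) Compute $X=\hat P\operatorname{diag}(x_i)\hat P^T$, with $\hat P$ orthogonal and $x_i$ nonincreasing in each block. Put $\hat d_i:=\log x_i/\log\mu$, and compute $\hat\omega_p$ from $\hat d$ by (2.5).
- (b) In the definitions of $\mathcal T$, $\kappa_0$ and $\Theta$, read $d_i>d_j$ as $\hat d_i>\hat d_j+\tau$, and $\omega_p>\omega_q$ as $\hat\omega_p>\hat\omega_q+\tau$. Read $\omega_p>0$ as $\hat\omega_p>\tau$, and $\omega_p=0$ as $\hat\omega_p\le\tau$.
- (c) Write $\mathcal G(X)$ in the frame $\hat P$ and multiply each coordinate $p$ by $\ell^{\hat\omega_p}$. Let $\kappa$ be dominant for the resulting subspace. Choose $v$ so that $\Theta_2(X,0)=0$.
- (d) If $U(X,0)$ does not have full column rank, go to Step 1. Otherwise let $\iota$ be a set of rows that is dominant for its column space. Put $W:=(X,0)$ and $\xi:=\tau^2$.

**Step 3.** For the current $W=(X,A)$, put $\rho:=\|\Theta(W)\|$ and compute

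$$\hat W:=W+\operatorname*{argmin}_{\Delta}\big\{\|\Theta_1(W)+J\Theta_1(W)\Delta\|^2+\rho^2\|\Delta\|^2\big\},\tag{4.1}$$

$$W^+:=\hat W-U_\iota(\hat W)^{-1}\Theta_\iota(\hat W).\tag{4.2}$$

Here $\hat W:=W$ if $\rho=0$, and the subscript $\iota$ selects rows. Let $\sigma:=\|W^+-W\|+\|\Psi(X)\|$. If one of these quantities is undefined, or if $\sigma>\xi$, go to Step 1 with the pair $(\varepsilon,Y)$ that it last produced. Otherwise **output** $(\sigma,X)$, set $W:=W^+$ and $\xi:=\sigma^2/\tau$, and repeat Step 3.

The successive outputs are denoted by $Z^k=(\varepsilon^k,X^k)$. Thus $\varepsilon^k$ is the smoothing parameter in Step 1 and an error estimate in Step 3. Between two outputs, each step is executed at most once.

In counting operations we charge $O(s^3)$ for the eigenvalue decomposition of a block of order $s$. A product of two matrices with the block pattern of $\mathcal S$ costs $O(N^{3/2})$. Given $F$ and $JF$, one elimination yields $R$, and hence $\Theta$, in $O(N^3)$ operations. The matrices $J\Theta_1$ and $J\Theta_2$ cost no more. By (3.2), each row of $U$ that belongs to $\Theta_3$ takes a fixed number of matrix products.

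Step 3 needs fewer than $2N$ of these rows, and both of its linear systems have order less than $2N$. It therefore takes *two evaluations of $F$ and $JF$ and $O(N^3)$ operations*. Step 2 handles all $O(N^2)$ rows and costs $O(N^4)$. Step 1 consists of one linear system of order $N$ and two backtracking searches.

**LEMMA 4.2.** *Step 1 is well defined. If it is executed infinitely often, then $\varepsilon\to0$.*

*Proof.* The initial pair lies in $\mathcal N$, since there $X=I$ and $G=F(I)$. Let $H$ and $T$ be the derivatives of $X(\varepsilon,\cdot)$ and $S(\varepsilon,\cdot)$ along $\Delta Y$. Then $H-T=\Delta Y$ and $T=-\mu X^{-1}HX^{-1}$, so

$$J_YG\,\Delta Y=JF(X)H+\mu X^{-1}HX^{-1}.$$

If this vanishes, monotonicity gives $H=0$, and hence $\Delta Y=0$. Thus $J_YG$ is nonsingular and $l$ exists. After the update of $Y$ we have $\|G\|<\mu/2$, so $j$ exists.

Suppose that $\varepsilon$ stays above a positive number. By Lemma 2.1(c) and (2.1), the pairs $(\varepsilon,Y)$ remain in a compact subset of $\mathcal N$. On this set $\|\Delta Y\|\le c\|G\|$, and $JG$ is uniformly continuous near it. Hence $l$ is bounded. After each update of $Y$ we then have $\|G\|\le(1-\eta)\mu/2$ with a fixed $\eta>0$, so $j$ is bounded as well. Thus $\varepsilon$ decreases geometrically, a contradiction. $\square$

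**PROPOSITION 4.3.** *Let $F$ be flat at $X^*\in\mathcal X$, and let $X^k\to X^*$ be any sequence of $\mu_k$-centers with $\mu_k\to0$. Then, for infinitely many $k$, Steps 2 and 3 started from $(\mu_k,X^k)$ never return to Step 1.*

*Proof.* We pass to subsequences freely, take $k$ large, and omit the index from $\mu$, $\ell$, $\tau$, $\Theta$ and $U$. All constants are independent of $k$. Let $\delta\in(0,\frac12]$ be a lower bound for the positive weights and for the positive numbers $(d_i-d_j)/2$.

*(i) Weights and frame.* By Propositions 2.2 and 2.4, $X^k\asymp P\mu^DP^T$. The minimax principle gives $x_i\asymp\mu^{d_i}$, so $\hat d_i-d_i=O(1/\ell)=o(\tau)$. Since $\tau\to0$, all comparisons in Step 2(b) agree with the true ones.

Let $P_k$ be the matrix $\hat P$ of Step 2, and put $O_k:=P_k^TP$. From $P_k\mu^DP_k^T\asymp P\mu^DP^T$ we see that $\mu^{-D/2}O_k\mu^{D/2}$ and $\mu^{-D/2}O_k^T\mu^{D/2}$ are bounded. That is,

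$$(O_k)_{ij}=O(\mu^{|d_i-d_j|/2}).\tag{4.3}$$

We may assume that $P_k$ converges. By (4.3) its limit is adapted, so we may take this limit as $P$. Then $O_k\to I$.

Group the indices of each block by equal $d_i$. Block LU factorization gives $O_k=(I+A_k)B_k^{-1}$, where $A_k\in\mathcal T$ and $(B_k)_{ij}=0$ for $d_i>d_j$. Near $I$, the matrix $A_k$ is a smooth function of $O_k$ that vanishes when $O_k$ is block upper triangular. Hence $\|A_k\|=O(\mu^\delta)$. The frames

$$Q_k:=P_k(I+A_k)=PB_k$$

are adapted and tend to $P$. Letting $k\to\infty$ in $X^k\asymp P\mu^DP^T$ and $\mu(X^k)^{-1}\asymp P\mu^{I-D}P^T$, we also obtain

$$X^*_{\alpha\alpha}\succ0,\qquad S^*_{\gamma\gamma}\succ0\qquad\text{in the frame }P.\tag{4.4}$$

*(ii) The index sets.* Take any pivot set, and for the moment form $R$ with respect to it. Proposition 2.4 gives $R(X^k,P)=R(\tilde X^k,P)+O(\sqrt\mu)$. By Lemma 3.1(c), $R(\tilde X^k,P)$ is triangular, and it tends to $R(X^*,P)$. Since $\ell\sqrt\mu\to0$,

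$$\ell^{\,\omega_p-\omega_q}R(X^k,P)_{pq}\to R^0_{pq}.$$

Thus $\Sigma_\ell\,\mathcal G(X^k)\to\mathcal G^0$ in the frame $P$.

Using $P_k$ instead of $P$ changes the scaled pairs by congruences with $\ell^{D/2}O_k\ell^{-D/2}$ and $\ell^{-D/2}O_k\ell^{D/2}$. Both matrices tend to $I$ by (4.3). Using $\hat\omega$ instead of $\omega$ introduces factors $\ell^{O(1/\ell)}\to1$. So the subspaces in Step 2(c) converge to $\mathcal G^0$. We may assume that the set $\kappa$ chosen there is independent of $k$. It is then a pivot set.

By Theorem 3.2, the matrices $U(X^k,0)$ converge to a matrix $U^*$ of full column rank. Hence Step 2(d) succeeds. We may assume that $\iota$ is independent of $k$, and then $U^*_\iota$ is nonsingular. Consequently there is a ball around $(X^*,0)$, independent of $k$, on which $\Theta$ is defined and $\|U_\iota^{-1}\|\le c$. We choose it so small that $\Theta$, $J\Theta_1$, $J\Theta_2$ and $J_A\Theta_3$ are Lipschitz continuous on it, uniformly in $k$, and that (2.10) and Lemma 3.1(c) apply to $\tilde X$ for each of its points $(X,A)$.

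*(iii) An exact zero.* Since $R(X^*,Q_k)$ is triangular, there is a pair $(H_k,MH_k)\in\mathcal G\cap\mathcal V_0$ whose coordinates $q\in\kappa_0$ in the frame $Q_k$ are $v_q-u_q(z^*;Q_k)$. These numbers tend to zero, so $H_k\to0$. Also $H_k\in\mathcal K$. Put $X_k^*:=X^*+H_k$. By flatness,

$$z_k^*:=(X_k^*,F(X_k^*))=z^*+(H_k,MH_k)\in\mathcal V_0.$$

In the frame $P$, the two matrices of this pair are supported on $\alpha\times\alpha$ and $\gamma\times\gamma$. So (4.4) shows that $X_k^*\in\mathcal X$. By Lemma 3.1(c), the point $W_k^*:=(X_k^*,A_k)$ satisfies $\Theta(W_k^*)=0$. It tends to $(X^*,0)$.

*(iv) Two estimates.* For $W=(X,A)$ in the ball, put $e:=\|W-W_k^*\|$. We claim that

$$\|\Theta(W)-U(W)(W-W_k^*)\|\le c\,(e^2+h(X)),\tag{4.5}$$

$$h(X)\le c\,(\|\Theta_1(W)\|+e^2).\tag{4.6}$$

For the rows of $\Theta_1$ and $\Theta_2$, Taylor's formula gives (4.5) without the term $h(X)$. For $\Theta_3$, expand in $A$ with $X$ fixed:

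$$\Theta_3(X,A)-J_A\Theta_3(X,A)(A-A_k)=\Theta_3(X,A_k)+O(e^2).$$

Lemma 3.1(c) gives $\Theta_3(\tilde X,A_k)=0$, so $\Theta_3(X,A_k)=O(h(X))$. This proves (4.5).

For (4.6), expand $\Theta_1$ at $W_k^*$. By (3.2), up to $O(e^2)$, the vector $\Theta_1(W)$ consists of the coordinates of positive weight, in the frame $Q_k$, of

$$(H,JF(X_k^*)H)-B\cdot z_k^*,\qquad H:=X-X_k^*,\quad B:=(I+A_k)^{-1}(A-A_k).$$

Consider only the coordinates of weight at least $1/2$. By (2.10), the component of $H$ in $\mathcal K$ does not affect them. Since $z_k^*\in\mathcal V_0$, neither do the entries of $B$ outside $\gamma\times\alpha$. So they are a linear function of $B_{\gamma\alpha}$ and of the component of $H$ in $\mathcal K^\perp$, whose norm is $h(X)$. As $k\to\infty$, these linear functions converge to one that is injective, by (4.4) and Lemma 3.3. This proves (4.6).

*(v) One execution of Step 3.* From (4.5) and (4.6) we get $e\le c(\rho+e^2)$, and Lipschitz continuity gives $\rho\le ce$. So there is an $e_0>0$, independent of $k$, such that $\rho\asymp e$ when $0<e\le e_0$.

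For such $W$, the objective in (4.1) is at most $ce^4$ at $\Delta=W_k^*-W$. Its minimizer therefore satisfies

$$\|\Delta\|\le ce,\qquad\|\Theta_1(W)+J\Theta_1(W)\Delta\|\le ce^2.$$

After decreasing $e_0$, the point $\hat W=(\hat X,\hat A)$ lies in the ball, $\|\hat W-W_k^*\|\le ce$ and $\|\Theta_1(\hat W)\|\le ce^2$. Now (4.6) gives $h(\hat X)\le ce^2$. Applying (4.5) at $\hat W$ to (4.2), we obtain

$$\|W^+-W_k^*\|\le ce^2.\tag{4.7}$$

This also holds if $e=0$. Decrease $e_0$ once more so that $ce_0\le1/2$ in (4.7). Since $\Psi(X_k^*)=0$, we then have $e/2\le\sigma\le ce$. Consecutive values of $\sigma$ thus satisfy $\sigma^+\le c\sigma^2\le\sigma^2/\tau$ for large $k$.

It remains to check the first test. At the starting point $(X^k,0)$ we have $e\to0$ and $\Theta_2=0$. In the frame $P_k$, the pair $(X^k,\mu(X^k)^{-1})$ is diagonal, with coordinates $O(\mu^{\omega_p})$. By (2.1), $\Theta_1(X^k,0)=O(\mu^\delta)$. Also

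$$\Theta_3(X^k,0)=O(\|A_k\|+h(X^k))=O(\mu^\delta).$$

Hence the first value of $\sigma$ is $O(\mu^\delta)$, which is less than $\tau^2=1/\log(1/\mu)$ for large $k$. So every test in Step 3 is passed. $\square$

We can now state the main convergence result.

**THEOREM 4.4.** *Let $F$ be continuously differentiable and monotone, and let $\mathcal X\ne\emptyset$. Then Algorithm 4.1 generates a bounded infinite sequence $\{Z^k\}$, and each accumulation point has the form $(0,X^*)$ with $X^*\in\mathcal X$. Moreover, one of the following alternatives holds.*

(a) *From some iteration on, only Step 3 is executed. The whole sequence converges to a point $Z^*=(0,X^*)$, the estimates (1.2) hold, and $\|X^k-X^*\|\le2\varepsilon^k$ for large $k$.*

(b) *Every accumulation point of $\{X^k\}$ is a maximally complementary solution at which $F$ is not flat.*

*In particular, (a) holds if $F$ is flat at one accumulation point of $\{X^k\}$.*

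*Proof.* Consider the accepted values $\sigma_0,\sigma_1,\dots$ in one uninterrupted run of Step 3. We have $\tau\le1/2$, $\sigma_0\le\tau^2$ and $\sigma_{j+1}\le\sigma_j^2/\tau$. By induction, $\sigma_{j+1}\le\sigma_j/2$. The $j$-th step has length at most $\sigma_j$. So the run stays within $2\tau^2$ of the center from which it started. Boundedness now follows from Lemma 2.1(c).

Suppose that Step 1 is executed finitely often. Then the last run is infinite. Its points converge to some $X^*$, and $\|X^k-X^*\|\le2\varepsilon^k$. Since $\|\Psi(X^k)\|\le\varepsilon^k\to0$, we have $X^*\in\mathcal X$. Furthermore,

$$\varepsilon^k\le\|Z^k-Z^*\|\le3\varepsilon^k,\qquad\varepsilon^{k+1}\le(\varepsilon^k)^2/\tau$$

with a fixed $\tau$. This proves (a).

Suppose that Step 1 is executed infinitely often. By Lemma 4.2, $\mu\to0$ and $\tau\to0$. Hence $\varepsilon^k\to0$, and every accumulation point $X^*$ of $\{X^k\}$ is a limit of centers produced by Step 1. It is a maximally complementary solution by Lemma 2.1(c). If $F$ were flat at $X^*$, Proposition 4.3 would give a run that never returns to Step 1. Thus (b) holds. $\square$

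As in [23], the Q-quadratic rate refers to $Z^k$. The matrices $X^k$ converge R-quadratically.

## 5. Application to the SDP.

Let $A_1,\dots,A_m,C$ be symmetric matrices of order $n_0$, and let $b\in\mathbb R^m$. Write $\mathcal AX:=(A_i\bullet X)_{i=1}^m$. The Karush–Kuhn–Tucker system for minimizing $C\bullet X$ subject to $\mathcal AX=b$, $X\succeq0$ is

$$\mathcal AX=b,\qquad\mathcal A^Ty+S=C,\qquad X\succeq0,\quad S\succeq0,\quad X\bullet S=0.\tag{5.1}$$

Split $y=y'-y''$ with $y',y''\ge0$, and regard the new variables as $2m$ blocks of order one. This makes the solution set unbounded, which Theorem 4.4 permits. Define

$$F(X,y',y''):=\big(C-\mathcal A^T(y'-y''),\ \mathcal AX-b,\ b-\mathcal AX\big).\tag{5.2}$$

**THEOREM 5.1.** *Suppose that (5.1) has a solution. Apply Algorithm 4.1 to (5.2), and put $y^k:=(y')^k-(y'')^k$ and $S^k:=C-\mathcal A^Ty^k$. Then $(\varepsilon^k,X^k,y^k,S^k)$ converges Q-quadratically to a point $(0,X^*,y^*,S^*)$, where $(X^*,y^*,S^*)$ solves (5.1), and $\varepsilon^{k+1}=O((\varepsilon^k)^2)$. All but finitely many iterations take $O((n_0^2+m)^3)$ operations, with an absolute constant.*

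*Proof.* The mapping (5.2) is affine with a skew-adjoint linear part. So it is monotone, and it is flat at every solution. A triple $(X,y',y'')$ with $y',y''\ge0$ solves its SDCP if and only if the associated $(X,y,S)$ solves (5.1). Hence Theorem 4.4(a) holds, with $N=n_0(n_0+1)/2+2m$. For large $k$, the distance from $(\varepsilon^k,X^k,y^k,S^k)$ to its limit lies between $\varepsilon^k$ and $c\,\varepsilon^k$, which gives the rate. The operation count is that of Step 3. $\square$

The matrices $A_i$ need not be linearly independent. After an initial amount of work that depends on the problem but not on $\zeta$, a point within distance $\zeta$ of a solution is obtained in $O((n_0^2+m)^3\log\log(1/\zeta))$ further operations.

## 6. Application to the SDCP.

We first verify flatness under the conditions listed in §1.1.

**PROPOSITION 6.1.** *Let $X^*\in\mathcal X$, and let $JF$ be Lipschitz continuous near $X^*$. Then $F$ is flat at $X^*$ in each of the cases (A), (C) and (D). It is also flat in case (B) if $X^*$ is maximally complementary.*

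*Proof.* Case (A) is immediate. Let $K\in\mathcal K$, and recall that $K\bullet MK=0$. In case (C) this forces $\mathcal BK=0$, so $F$ is affine on $X^*+\mathcal K$.

In the frame $P$, the columns of $K$ with index in $\gamma$ vanish, because their entries have weight at least $1/2$. Since $S^*$ is supported on $\gamma\times\gamma$, we have $KS^*=0$. In case (D) it follows that $\mathcal K=\{0\}$.

Now assume (B), with $X^*$ maximally complementary. Let

$$\mathcal K_0:=\{H:\ \operatorname{range}H\subseteq\operatorname{range}X^*,\ \operatorname{range}MH\subseteq\operatorname{range}S^*\}.$$

By Lemma 2.1(a), $F=F_*$ on $\mathcal X$. Maximal complementarity then gives $\mathcal X\subseteq X^*+\mathcal K_0$.

For $H\in\mathcal K_0$ and small $t$, the matrices $X^*+tH$ and $S^*+tMH$ are positive semidefinite and orthogonal. So $\Psi(X^*+tH)=O(t^2)$, and by (1.3) the direction $H$ is tangent to $\mathcal X$ at $X^*$. Thus the convex set $\mathcal X$ has no supporting hyperplane at $X^*$ within $X^*+\mathcal K_0$. It therefore contains a neighborhood of $X^*$ in that space, and $F=F_*$ on this neighborhood. It remains to prove $\mathcal K\subseteq\mathcal K_0$.

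Let $K\in\mathcal K$, and choose $a\in[0,\frac12)$ with $(K,MK)\in\mathcal V_{\le a}$. By (2.4) and (2.5), there is an $s_0>0$ such that, for $s\in\{0,s_0\}$ and small $\mu$, the pair

$$(X,S):=z_\mu+s\mu^a(K,MK)$$

satisfies $0\preceq X\preceq2X_\mu$ and $0\preceq S\preceq2S_\mu$. Write $X-X^*=H_0+H_1$ with $H_0\in\mathcal K_0$ and $H_1\perp\mathcal K_0$. Both parts are bounded. For $t>0$ put

$$\begin{aligned}
X'&:=X^*+tH_1=[(1-t)X^*-tH_0]+tX,\\
S'&:=F_*(X')+t\mu I=[(1-t)S^*-tMH_0]+tS.
\end{aligned}$$

If $t$ is small, independently of $\mu$, the first bracket lies between $0$ and $2X^*$ and the second between $0$ and $2S^*$. Hence $X',S'\succeq0$, and $X'\bullet S'\le c\mu$ by (2.8). Also $\|F(X')-S'\|\le c(\mu+t^2\|H_1\|^2)$. Lemma 2.1(b), nonexpansiveness of the projection and (1.3) give

$$t\|H_1\|\le\operatorname{dist}(X',\mathcal X)\le c\big(\sqrt\mu+t^2\|H_1\|^2\big),$$

with $c$ independent of $t$ and $\mu$. Fixing a small $t$, we obtain $\|H_1\|=O(\sqrt\mu)$. Subtracting the cases $s=s_0$ and $s=0$ shows that $\mu^a\operatorname{dist}(K,\mathcal K_0)=O(\sqrt\mu)$. Since $a<1/2$, it follows that $K\in\mathcal K_0$. $\square$

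**THEOREM 6.2.** *Let $F$ be continuously differentiable and monotone, and suppose that (1.1) has a solution. Then the sequence generated by Algorithm 4.1 has an accumulation point, and every accumulation point is of the form $Z^*=(0,X^*)$ with $X^*\in\mathcal X$.*

*Suppose that, for one such point, $JF$ is Lipschitz continuous near $X^*$ and one of (A)–(D) holds. Then the whole sequence converges to $Z^*$, and*

$$\|Z^{k+1}-Z^*\|=O(\|Z^k-Z^*\|^2),\qquad\varepsilon^{k+1}=O((\varepsilon^k)^2).$$

*All but finitely many iterations take two evaluations of $F$ and $JF$ and $O(N^3)$ operations, with an absolute constant.*

*Proof.* By Proposition 6.1, if $X^*$ is maximally complementary, then $F$ is flat at $X^*$. This excludes alternative (b) of Theorem 4.4. $\square$

The affine hull of the critical cone used in [23] consists of the matrices $H$ with $w^THw'=0$ for all $w\in\ker X^*$ and $w'\in\operatorname{range}S^*$ [23, §3]. It contains the subspace in (D). Thus the hypothesis of [23, Theorem 6.3] implies (D).

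For nonlinear $F$, some assumption beyond smoothness and monotonicity is necessary. This follows from an adversary argument of the kind used to prove that bisection is optimal [20].

**PROPOSITION 6.3.** *Let $\mathcal S=\mathbb R$. Consider any deterministic method that chooses $x^k$ from the values of $F$ and its derivatives at $x^0,\dots,x^{k-1}$. There is a monotone $F\in C^\infty$ for which (1.1) has a unique solution $x^*$ and $|x^k-x^*|\ge4^{-k-1}$ for all $k$.*

*Proof.* We construct nested closed intervals $I_k$ of length $4^{-k}$ that avoid $x^0,\dots,x^{k-1}$, and smooth functions $F_k$ that vanish on $I_k$ and have a positive derivative elsewhere. Start with $I_0=[1,2]$ and any such $F_0$.

Let $x^k$ be the point chosen for $F_k$. One of the two outer quarters of $I_k$ has distance at least $4^{-k-1}$ from $x^k$; call it $I_{k+1}$. Let $\psi$ be smooth, zero on $I_{k+1}$, with $\psi'>0$ elsewhere. Let $\chi\ge0$ be smooth with compact support, equal to $1$ near $I_k$ and to $0$ near $x^0,\dots,x^{k-1}$. Put $F_{k+1}:=F_k+\eta\chi\psi$. For small $\eta>0$, this function has a positive derivative outside $I_{k+1}$, and the added term has $C^k$ norm at most $2^{-k}$.

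The limit $F$ is smooth and nondecreasing. It has the same values and derivatives as $F_k$ at $x^0,\dots,x^{k-1}$, so the method produces the same points for $F$. Let $x^*$ be the common point of the intervals. Every added term is nonpositive to the left of $x^*$ and nonnegative to its right. Hence $F(x)$ has the sign of $x-x^*$, and $x^*$ is the only solution. $\square$

## 7. Conclusions.

We have shown that a solvable monotone SDCP can be embedded, near a flat limit of centers, in a system with fewer than $2N$ unknowns whose linearization (3.2) is injective. The system can be read off from a single smoothing iterate. The resulting method converges quadratically, at $O(N^3)$ operations per iteration of the final phase, on all solvable monotone affine problems. It does so on monotone nonlinear problems with a locally Lipschitz Jacobian whenever a local error bound or flatness holds at an accumulation point.

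Two questions remain open here. First, the thresholds in Step 2 were chosen to need no knowledge of the problem, and they may take effect only for very small $\mu$. A floating-point implementation would need sharper tests, and we report no numerical experiments. Second, we have not bounded the work done in Step 1. It would be useful to combine Steps 2 and 3 with a smoothing method of polynomial complexity, such as that of Dai, Diao, Liu and Zhang [7].

## REFERENCES

[1] C. BAO, C. DING, F. FENG AND J. LI, *Stratification for nonlinear semidefinite programming*, arXiv:2601.08362, 2026.

[2] S. BASU AND A. MOHAMMAD-NEZHAD, *On the central path of semidefinite optimization: degree and worst-case convergence rate*, arXiv:2105.06630, 2021.

[3] S. BASU AND A. MOHAMMAD-NEZHAD, *On the complexity of analyticity in semi-definite optimization*, arXiv:2301.06257, 2023.

[4] S. BASU, R. POLLACK AND M.-F. ROY, *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer-Verlag, Berlin, 2006.

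[5] Z. X. CHAN AND D. SUN, *Constraint nondegeneracy, strong regularity, and nonsingularity in semidefinite programming*, SIAM Journal on Optimization, 19 (2008) 370–396.

[6] X. CHEN AND P. TSENG, *Non-interior continuation methods for solving semidefinite complementarity problems*, Mathematical Programming, 95 (2003) 431–474.

[7] Y.-H. DAI, R. DIAO, X.-W. LIU AND R.-J. ZHANG, *Polynomial iteration complexity of a path-following smoothing Newton method for symmetric cone programming*, arXiv:2604.04376, 2026.

[8] F. FACCHINEI, A. FISCHER AND C. KANZOW, *On the accurate identification of active constraints*, SIAM Journal on Optimization, 9 (1998) 14–32.

[9] F. FENG, C. DING AND X. LI, *A quadratically convergent semismooth Newton method for nonlinear semidefinite programming without generalized Jacobian regularity*, Mathematical Programming, 2025; arXiv:2402.13814.

[10] M. HALICKÁ, E. DE KLERK AND C. ROOS, *On the convergence of the central path in semidefinite optimization*, SIAM Journal on Optimization, 12 (2002) 1090–1099.

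[11] J. HU, T. TIAN, S. PAN AND Z. WEN, *On the analysis of semismooth Newton-type methods for composite optimization*, Journal of Scientific Computing, 2025.

[12] C. KANZOW AND C. NAGEL, *Quadratic convergence of a nonsmooth Newton-type method for semidefinite programs without strict complementarity*, SIAM Journal on Optimization, 15 (2005) 654–672.

[13] G. R. KEMPF, *Instability in invariant theory*, Annals of Mathematics, 108 (1978) 299–316.

[14] V. KOLMOGOROV, S. NALDI AND J. ZAPATA, *Certifying solutions of degenerate semidefinite programs*, arXiv:2405.13625, 2024.

[15] C.-P. LEE AND S. J. WRIGHT, *Revisiting superlinear convergence of proximal Newton-like methods to degenerate solutions*, arXiv:2602.10470, 2026.

[16] A. LEYKIN, J. VERSCHELDE AND A. ZHAO, *Newton's method with deflation for isolated singularities of polynomial systems*, Theoretical Computer Science, 359 (2006) 111–122.

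[17] L. LIANG, D. SUN AND K.-C. TOH, *A squared smoothing Newton method for semidefinite programming*, arXiv:2303.05825, 2023.

[18] A. MOHAMMAD-NEZHAD, P. SAMPOURMAHANI AND T. TERLAKY, *Ramification of weighted central paths and super-linear interior-point methods for semi-definite optimization*, arXiv:2611.07080, 2026.

[19] L. QI, D. SUN AND G. ZHOU, *A new look at smoothing Newton methods for nonlinear complementarity problems and box constrained variational inequalities*, Mathematical Programming, 87 (2000) 1–35.

[20] K. SIKORSKI, *Bisection is optimal*, Numerische Mathematik, 40 (1982) 111–117.

[21] S. SREMAC, H. J. WOERDEMAN AND H. WOLKOWICZ, *Error bounds and singularity degree in semidefinite programming*, arXiv:1908.04357, 2019.

[22] J. F. STURM, *Error bounds for linear matrix inequalities*, SIAM Journal on Optimization, 10 (2000) 1228–1248.

[23] J. SUN, D. SUN AND L. QI, *A squared smoothing Newton method for nonsmooth matrix equations and its applications in semidefinite optimization problems*, SIAM Journal on Optimization, 14 (2004) 783–806.

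[24] N. YAMASHITA AND M. FUKUSHIMA, *On the rate of convergence of the Levenberg–Marquardt method*, Computing Supplementum, 15 (2001) 239–249.
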